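# SHARED SAMPLES CHOOSE THE MINIMIZER: THE IMPLICIT BIAS OF DECOUPLING IN MARS AND VENUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MARS computes its fresh gradient and its variance-reduction correction on one minibatch. VENUS moves a fraction τ of the fresh gradient to an independent minibatch. The two estimators have the same conditional mean, and so far they have been compared through their variance. We ask whether they select the same minimizer. We derive their small-stepsize limit on a manifold of minimizers, under symmetric noise, for the linear minimization oracle (LMO) of an arbitrary norm. Under Euclidean updates, τ only rescales time. Under an LMO, sharing the minibatch creates a drift. For Gaussian noise, the limit depends on τ and the correction scale γ only through

$$\kappa=\frac{\gamma(1-\tau)}{\tau^2+(1-\tau)^2}.$$

Hence, for γ > 0, the balanced split τ = 1/2 is the only nonzero split that always preserves the limit of MARS. For every other nonzero split and every norm, we construct a problem on which the two methods reach different global minimizers with probability arbitrarily close to one. For isotropic noise we compute the stationary law. It shows that κ sets the exchange rate between flatness and low gradient noise, and that the effect persists in high dimension for normalized, sign and spectral updates.

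## 1 INTRODUCTION

Consider the stochastic problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E[f_\xi(x)].\tag{1}$$

Muon (Jordan et al., 2024) and related methods move along an LMO direction $v(m)\in\arg\min_{\|s\|\le1}\langle m,s\rangle$, where $m$ estimates the gradient (Pethick et al., 2025). VENUS (Anonymous, 2026) builds $m$ from two fresh independent samples ξ, ζ per step. With $\beta\in(0,1)$, $a:=1-\beta$ and $\gamma,\tau\in[0,1]$, it reads

$$\begin{aligned}x_{k+1}&=x_k+\eta\,v(m_k),\\ m_{k+1}&=a\big(m_k+\gamma[\nabla f_\zeta(x_{k+1})-\nabla f_\zeta(x_k)]\big)+\beta\big[\tau\nabla f_\xi(x_{k+1})+(1-\tau)\nabla f_\zeta(x_{k+1})\big].\end{aligned}\tag{2}$$

The first square bracket is the *transport* and the second is the *refresh*. Setting τ = 0 gives unclipped MARS (Yuan et al., 2025), and the independent sample goes back to Tran-Dinh et al. (2022). We call $v(m)=-m$ the *Euclidean update*.

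Anonymous (2026) expresses the variance gap between the two methods through the refresh–transport covariance, and reports that variance does not account for their behavior under an LMO. When (1) has many solutions, a further question arises: **can sharing a minibatch change which solution is found?**

Two lines of work bear on this question. **The first** describes training near a manifold of minimizers by a slow diffusion. Building on Katzenberger (1991), Li et al. (2022) obtain this diffusion for SGD, and Wang et al. (2024) show that momentum leaves it unchanged. The closest result, by Li et al. (2025), covers Adam and other smooth preconditioners, whose updates are linear in the momentum. An LMO is discontinuous in the momentum.

**The second** studies the bias of steepest descent and of optimizer memory. Gronich & Vardi (2026) treat Muon on homogeneous networks. Li et al. (2026) find that variance reduction restores the full-batch max-margin bias. Cattaneo & Shigida (2025; 2026) compute corrections to the loss caused by memory and minibatch noise. None of these works considers how the samples inside an estimator are coupled.

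### 1.1 Contributions

(i) We prove a slow diffusion limit for (2) with the exact LMO of any norm (Theorem 1). In this limit, full decoupling erases the correction, and the balanced split coincides with MARS at twice the batch size (Corollary 1).

(ii) For Gaussian noise we reduce the effect of coupling to the scalar κ and compute its drift (Theorem 2). MARS and VENUS agree on all such problems if and only if $\gamma\tau(1-2\tau)=0$. Otherwise they can end at different minimizers (Theorem 3).

(iii) For isotropic noise we identify the implicit regularizer, including its constants (Theorem 4 and Table 1).

## 2 THE REFRESH–TRANSPORT COVARIANCE IS A DISCRETE DERIVATIVE

Write $z_\zeta:=\nabla f_\zeta-\nabla f$, $\Sigma(x):=\operatorname{Cov}z_\zeta(x)$, and

$$\chi_\tau^2:=\tau^2+(1-\tau)^2,\qquad \kappa:=\gamma(1-\tau)/\chi_\tau^2 .$$

**Proposition 1** (Innovation covariance). *Let $\Delta:=z_\zeta(x_{k+1})-z_\zeta(x_k)$. Given the past, the covariance of $m_{k+1}$ is*

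$$\beta^2\chi_\tau^2\Big[\Sigma(x_{k+1})+\frac{a\kappa}{\beta}\big(\Sigma(x_{k+1})-\Sigma(x_k)\big)\Big]+a\gamma\big(a\gamma+\beta(1-\tau)\big)\operatorname{Cov}\Delta.\tag{3}$$

Appendix A contains the proof. The last term is quadratic in the step. The κ-term is linear in the step, but it telescopes along a run, so it is nearly invisible in accumulated variance.

Here is the intuition for why it still matters. After a step toward higher noise, the momentum receives a larger perturbation and loses its direction sooner. An LMO moves at a speed independent of the size of the momentum, so excursions toward higher noise are shorter. Similar mechanisms appear in chemotaxis (Schnitzer, 1993) and in "least rattling" (Chvykov & England, 2018). The proofs do not use this picture.

## 3 THE SLOW LIMIT OF VENUS

### 3.1 ASSUMPTIONS

**(A1) Geometry.** The coordinates are divided into layers, $\|x\|=\max_\ell\|x^\ell\|_{(\ell)}$, and $v$ is a Borel LMO acting layer by layer. A single layer gives an arbitrary norm. Scalar layers give the sign update.

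**(A2) Minimizers.** The function $f\ge0$ is $C^\infty$ and vanishes on a compact connected smooth submanifold Γ without boundary. On Γ, $\ker\nabla^2f(x)=T_x\Gamma$.

**(A3) Noise.** We have $\nabla f_\xi(x)=\nabla f(x)+A(x)\xi$ with $A$ smooth. The vector $\xi\in\mathbb R^N$ has identity covariance and a positive, even, Schwartz density. On Γ, the principal submatrix of $\Sigma=AA^\top$ indexed by any one or two layers is invertible.

Assumption (A3) allows Σ to be singular. For the sign update, it covers regression with label noise whenever the columns of the model Jacobian are pairwise linearly independent.

### 3.2 CONSTRUCTION OF THE LIMIT

For independent samples $\xi_i,\zeta_i$, let

$$Z_n:=\beta\sum_{i=1}^na^{n-i}\big(\tau\xi_i+(1-\tau)\zeta_i\big).$$

Let $Z_\infty$ have the limiting law of $Z_n$ and be independent of these samples. Define

$$J(x):=-\partial_\mu\,\mathbb E\,v(\mu+A(x)Z_\infty)\big|_{\mu=0}.$$

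This matrix is positive definite (Appendix B.1). For $x$ near Γ, let $\Phi(x)\in\Gamma$ be the limit of the flow $\dot x=-J(x)\nabla f(x)$.

For $x\in\Gamma$, put $M:=AZ_\infty$ and $M_n:=a^nM+AZ_n$. This is the stationary momentum sequence at a frozen iterate. With $\partial_wA$ denoting the derivative of $A$ in direction $w$, set

$$D:=\tfrac12\mathbb E[v(M)v(M)^\top]+\sum_{n\ge1}\operatorname{sym}\mathbb E[v(M_n)v(M)^\top],\tag{4}$$

$$b:=\sum_{n\ge1}\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathbb E\,v\Big(M_n+\epsilon\,(\partial_{v(M)}A)\,[Z_n+\gamma a^n\zeta_1]\Big).\tag{5}$$

The correction scale γ enters only through the last term of (5).

### 3.3 LIMIT THEOREM

**Theorem 1** (Slow limit). *Assume (A1)–(A3), and fix $(\beta,\gamma,\tau)$, $m_0$ and $x_0\in\Gamma$. As $\eta\to0$, the process $t\mapsto x_{\lfloor t/\eta^2\rfloor}$ converges in law, in the uniform topology on bounded intervals, to the diffusion on Γ with generator*

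$$\mathcal L\varphi=\langle b,\nabla(\varphi\circ\Phi)\rangle+\operatorname{tr}\big(D\,\nabla^2(\varphi\circ\Phi)\big).\tag{6}$$

*The same holds for the Euclidean update.*

**Corollary 1** (Three exact comparisons).

*(a) For the Euclidean update, $J=I$, $b=0$ and $D=\chi_\tau^2\Sigma/2$. The hyperparameters only rescale time.*

*(b) For an LMO with τ = 1, the limit does not depend on γ.*

*(c) For an LMO with τ = 1/2, the limit is that of MARS with the same $(\beta,\gamma)$ and twice the batch size.*

Both results are proved in Appendix B.

## 4 ONLY THE BALANCED SPLIT PRESERVES THE LIMIT OF MARS

From now on ξ is Gaussian. For independent $G,G'\sim N(0,\Sigma(x))$, define

$$G_r:=rG+\sqrt{1-r^2}\,G',\qquad R(r):=\mathbb E[v(G_r)v(G)^\top],$$

$$w_n:=1-a^{2n}+\kappa(1+a)a^{2n-1}.$$

**Theorem 2** (The coupling drift). *Assume (A1)–(A3), with Gaussian ξ and an LMO update.*

*(a) The generator depends on $(\gamma,\tau)$ only through κ. It is unchanged when $A$ is multiplied by a positive constant, and so does not depend on the batch size. Moreover, $D=\frac12R(1)+\sum_{n\ge1}R(a^n)$.*

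*(b) Suppose that, near Γ, the ℓ-th diagonal block of $\Sigma(x)$ is $\sigma_\ell(x)^2$ times a constant matrix. Then*

$$b^\ell=-\sum_{n\ge1}w_na^n\big[R'(a^n)\nabla\log\sigma_\ell\big]^\ell.\tag{7}$$

*(c) If $\Sigma=\sigma(x)^2\Sigma_0$ with $\Sigma_0\succ0$, then $b=-(Q_0+\kappa Q_1)\nabla\log\sigma$. The matrices $Q_0,Q_1,D$ are positive definite and depend only on β, $\Sigma_0$ and the norm.*

For the sign update, the hypothesis of (b) is automatic. In that case $R_{ij}(r)=\frac2\pi\arcsin(r\rho_{ij})$, where ρ is the correlation matrix of the noise, so the drift is explicit for every admissible Σ.

**Comparison with MARS.** MARS has κ = γ, while VENUS has

$$\kappa-\gamma=\gamma\tau(1-2\tau)/\chi_\tau^2.\tag{8}$$

Partial decoupling with $0<\tau<1/2$ therefore *strengthens* the drift caused by sharing. Splits above 1/2 weaken it. Any nonzero difference in (8) can decide the outcome of training.

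**Theorem 3** (Selection dichotomy). *Fix $d\ge2$, any norm, and $(\beta,\gamma,\tau)$. Run MARS and VENUS with the LMO of this norm and the same $\beta,\gamma,\eta,x_0,m_0$.*

*(a) If $\gamma\tau(1-2\tau)=0$, their limits coincide on every Gaussian problem satisfying (A2)–(A3).*

*(b) Otherwise there are points $x^{\rm M}\ne x^{\rm V}$ and $x_0$ with the following property. For every α > 0, some such problem has all three points as global minimizers, and for all small η the following holds with probability at least $1-\alpha$. Throughout the steps $\eta^{-2}\le k\le2\eta^{-2}$, MARS stays within α of $x^{\rm M}$ and VENUS stays within α of $x^{\rm V}$.*

The range of steps in (b) accommodates both equal step counts and equal gradient budgets. The problems also satisfy the smoothness, variance and similarity assumptions of Anonymous (2026). The method with the larger κ reaches the sharper and less noisy minimizer. Appendix C contains the proofs.

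## 5 THE SPLIT TRADES FLATNESS AGAINST NOISE

Call a norm *irreducible* if the orthogonal maps preserving it have no common nontrivial invariant subspace. The $\ell_q$ norms and the spectral norm are examples. Let $\det_+$ denote the product of the nonzero eigenvalues.

**Theorem 4** (Implicit regularizer). *Assume (A2), an irreducible norm, and Gaussian noise as in (A3) with $\Sigma=\sigma(x)^2I$ near Γ. Then $R(r)=\varrho(r)I$, where $\varrho(r)=\sum_{j\text{ odd}}s_jr^j$ and $s_j\ge0$. The invariant law of (6), relative to volume on Γ, has density proportional to*

$$\exp\Big(-\tfrac12\log\det\nolimits_+\nabla^2f-p\log\sigma\Big),\qquad p=\frac{\sum_{n\ge1}w_na^n\varrho'(a^n)}{\varrho(1)/2+\sum_{n\ge1}\varrho(a^n)}.\tag{9}$$

*The exponent $p$ is affine and strictly increasing in κ, and*

$$\lim_{\beta\to0}p=\frac{\sum_j2s_j(1+\kappa j)/(j+2)}{\sum_js_j/j}.\tag{10}$$

*For the Euclidean update, the same density holds with $p=2$.*

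Write (10) as $p_0+\kappa p_1$. Termwise comparison gives $p_1\ge p_0\ge2/3$ for every irreducible norm and every dimension. In this limit, at γ = 1, sharing the minibatch at least doubles the penalty on noise relative to full decoupling.

| Update | Exponent $p$ as β → 0 |
|---|---|
| Euclidean | $2$ |
| Normalized, $d\to\infty$ | $\frac23(1+\kappa)$ |
| Spectral, $n\times n$, $n\to\infty$ | $\approx0.714+1.144\,\kappa$ |
| Sign, every $d$ | $(1+2\kappa)/(2\ln2)$ |

Table 1: Weight of $\log\sigma$ in the implicit regularizer. Theorem 4 and these entries are proved in Appendix D.

## REFERENCES

Anonymous. VENUS: Decoupling the samples in MARS benefits small-batch training. Under review, 2026.

P. Biane. Free hypercontractivity. *Comm. Math. Phys.*, 1997.

M. Cattaneo and B. Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132, 2025.

M. Cattaneo and B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.

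P. Chvykov and J. England. Least-rattling feedback from strong time-scale separation. *Phys. Rev. E*, 2018.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.

M. Freidlin and A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1998.

E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.

G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

J. Li, X. Tang and D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

X. Li, H. Wen and K. Lyu. Adam reduces a unique form of sharpness. *NeurIPS*, 2025.

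Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. Math.*, 1956.

T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.

M. Schnitzer. Theory of continuum random walks and application to chemotaxis. *Phys. Rev. E*, 1993.

D. Stroock and S. Varadhan. *Multidimensional Diffusion Processes*. Springer, 1979.

Q. Tran-Dinh, N. Pham, D. Phan and L. Nguyen. A hybrid stochastic optimization framework for composite nonconvex optimization. *Math. Program.*, 2022.

D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.*, 1991.

R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

H. Yuan, Y. Liu, S. Wu, X. Zhou and Q. Gu. MARS: Unleashing the power of variance reduction for training large models. *ICML*, 2025.

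## A DEFERRED PROOF FOR SECTION 2

Put $z:=z_\zeta(x_{k+1})$. The centered innovation is $a\gamma\Delta+\beta(1-\tau)z+\beta\tau z_\xi(x_{k+1})$, and its last term is independent of the others. The cross term is determined by

$$z\Delta^\top+\Delta z^\top=zz^\top-(z-\Delta)(z-\Delta)^\top+\Delta\Delta^\top.$$

Take expectations and use $a\beta\gamma(1-\tau)=a\beta\chi_\tau^2\kappa$. This gives (3). □

## B PROOFS FOR THE SLOW LIMIT

We use the perturbed test function method (Kushner, 1984). The discontinuity of $v$ is handled by differentiating the law of the noise.

### B.1 SMOOTHING AND THE AVERAGED FIELD

Work in a neighborhood of Γ where the rank condition of (A3) holds. Let $\mathcal S$ be the class of smooth functions $g(x,m)$ whose derivatives of each order, including zero, are bounded by polynomials in $|m|$, locally uniformly in $x$. Let $\mathcal C$ consist of finite sums of products $w(\Pi m)g(x,m)$, where $g\in\mathcal S$, $w$ is bounded and Borel, and Π projects onto at most two layers.

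**Lemma 1** (Smoothing). *Let $u\in\mathcal C$ and let ω have a Schwartz density. Then $\mathbb E\,u(x,\mu+B\omega)$ is smooth in $(x,\mu,B)$ wherever every $\Pi B$ is onto. Each derivative is bounded by a polynomial in $|\mu|$, locally uniformly in $(x,B)$.*

*Proof.* Consider one product. Near a given $B$, append fixed rows to $\Pi B$ to obtain an invertible matrix $L(B)$. Substitute $y=L(B)\omega+(\Pi\mu,0)$. The factor $w$ now depends only on $y$. Every parameter derivative of the remaining integrand is bounded by a polynomial in $|\mu|$ times a rapidly decreasing function of ω. We may therefore differentiate under the integral. □

In particular, $\tilde u(x,\mu):=\mathbb E\,u(x,\mu+A(x)Z_1)$ belongs to $\mathcal S$. Since $Z_\infty$ has the law of $Z_1+aZ_\infty$, the average

$$\bar u(x):=\mathbb E\,u\big(x,\nabla f(x)+A(x)Z_\infty\big)$$

is smooth. Write $h:=\bar v$.

Outside a null set, each layer of $v$ is minus the gradient of that layer's dual norm. It is therefore odd and invariant under positive scaling. As $Z_\infty$ is symmetric, the map $\mu\mapsto\mathbb E\,v(\mu+AZ_\infty)$ is odd, and

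$$h=-J\nabla f+O(|\nabla f|^3).\tag{11}$$

The matrix $J$ is symmetric and block diagonal. For $e\ne0$ in one layer, $e^\top Je$ integrates a positive density against the nonnegative measure $\partial_e^2\|\cdot\|_{(\ell)*}$. This measure is nonzero because a norm is affine on no line. Hence $J\succ0$.

We use the following consequence of Fenichel (1979). Suppose a $C^\infty$ vector field vanishes on a compact manifold Γ, and its Jacobian at each point of Γ has $\operatorname{codim}\Gamma$ eigenvalues with negative real part. Then the limit map of its flow is $C^\infty$ near Γ. This applies to $-J\nabla f$, because $J\nabla^2f$ is similar to $J^{1/2}\nabla^2fJ^{1/2}$. Thus Φ is smooth and $\partial\Phi\,J\nabla f=0$.

Fix a small compact neighborhood $\mathcal K$ of Γ. On it, (A2) and (11) give

$$|\nabla f|^2\asymp f\asymp\operatorname{dist}(\cdot,\Gamma)^2,\qquad\langle\nabla f,h\rangle\le-cf,\qquad|\partial\Phi\,h|\le Cf^{3/2}.\tag{12}$$

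### B.2 CORRECTORS

Below, $P$ denotes a polynomial in $|m|$ that may change from line to line. Pointwise $O(\cdot)$ terms may contain such a factor. For $u\in\mathcal C$, $n\ge1$ and small $s$, define

$$m^{(n)}:=a^nm+(1-a^n)\nabla f(x+s)+A(x+s)Z_n+\gamma a^n[\nabla f_{\zeta_1}(x+s)-\nabla f_{\zeta_1}(x)],$$

$$U_n(x,m,s):=\mathbb E\,u(x+s,m^{(n)})-\bar u(x+s).$$

The vector $m^{(n)}$ is the momentum after one update with displacement $s$, followed by $n-1$ updates with the iterate frozen.

**Lemma 2** (Corrector). *The functions $\hat u:=u-\bar u+\sum_nU_n|_{s=0}$ and $u^\sharp:=\sum_n\nabla_sU_n|_{s=0}$ belong to $\mathcal C$ and $\mathcal S$, respectively. If $x_k\in\mathcal K$ and the step $\eta v(m_k)$ is small, then*

$$\mathbb E_k\hat u(x_{k+1},m_{k+1})-\hat u=\bar u-u+\eta\langle u^\sharp,v\rangle+O(\eta^2),\tag{13}$$

*where omitted arguments are $(x_k,m_k)$.*

*Proof.* We claim that $U_n$ and each of its derivatives are bounded by $a^nP$. For $n=1$, apply Lemma 1 with $\omega=(\xi_1,\zeta_1)$. Its rank condition holds at $s=0$, and hence for small $s$.

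For $n\ge2$, set

$$Y:=\nabla f(x+s)+A(x+s)(aZ_{n-1}+a^nZ_\infty),$$

$$W:=m-\nabla f(x+s)-A(x+s)Z_\infty+\gamma[\nabla f_{\zeta_1}(x+s)-\nabla f_{\zeta_1}(x)].$$

The vector $Z_n+a^nZ_\infty$ has the law of $Z_\infty$. Integrating out $(\xi_n,\zeta_n)$ therefore gives

$$U_n=\mathbb E[\tilde u(x+s,Y+a^nW)-\tilde u(x+s,Y)]=a^n\int_0^1\mathbb E\langle\nabla_\mu\tilde u(x+s,Y+\theta a^nW),W\rangle\,d\theta.$$

The claim follows because $\tilde u\in\mathcal S$ and the noises have moments of every order, uniformly in $n$.

By the Markov property, $\mathbb E_k\hat u(x_{k+1},m_{k+1})=\sum_nU_n(x_k,m_k,\eta v(m_k))$. Taylor expansion in the last argument proves (13). □

**Lemma 3** (Generator expansion). *The coefficients (4)–(5) have smooth extensions to $\mathcal K$ with the following property. Put $\mathcal AF:=\langle b,\nabla F\rangle+\operatorname{tr}(D\nabla^2F)$. For every smooth $F(x)$ there is a function $F^\eta(x,m)=F+O(\eta|\nabla F|)+O(\eta^2)$ such that*

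$$\mathbb E_kF^\eta(x_{k+1},m_{k+1})-F^\eta=\eta\langle\nabla F,h\rangle+\eta^2\mathcal AF+O(\eta^3).\tag{14}$$

*Proof.* Let $u_1:=\langle\nabla F,v\rangle$ and $u_2:=\frac12\nabla^2F[v,v]+\langle u_1^\sharp,v\rangle$. Both belong to $\mathcal C$. Set $F^\eta:=F+\eta\hat u_1+\eta^2\hat u_2$, and note that $\hat u_1=\langle\nabla F,\hat v\rangle$. Taylor's formula and two applications of (13) give (14) with $\bar u_2$ in place of $\mathcal AF$.

Let $V_n$ be the function $U_n$ for $u=v$. The corresponding function for $u_1$ is $\langle\nabla F(x+s),V_n\rangle$. Hence, at $s=0$,

$$u_2=\tfrac12\nabla^2F[v,v]+\sum_n\nabla^2F[v,V_n]+\Big\langle\nabla F,\sum_n(\partial_sV_n)v\Big\rangle.$$

Averaging defines smooth coefficients $D$ and $b$. On Γ we have $h=0$ and $V_n(x,M,0)=\mathbb E[v(M_n)\mid M]$, which gives (4).

To identify $b$, put $\Xi_n(\mu,B,E):=\mathbb E\,v(\mu+BZ_n+E\zeta_1)$. This function is smooth near $(B,E)=(A,0)$ and odd in μ. On Γ, the chain rule gives

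$$(\partial_sV_n)v=(1-a^n+\gamma a^n)\,\partial_\mu\Xi_n\nabla^2f\,v-(\partial h)v+\partial_B\Xi_n[\partial_vA]+\gamma a^n\partial_E\Xi_n[\partial_vA],\tag{15}$$

with derivatives of $\Xi_n$ taken at $(a^nm,A,0)$. The first two terms are odd in $m$, so they average to zero at $m=M$. The last two average to the $n$-th term of (5). □

### B.3 PROOF OF THEOREM 1

**Moments.** Fix $T$. Stop at the first exit from $\mathcal K$ or at step $\lceil T/\eta^2\rceil$, whichever comes first. For the Euclidean update, also stop when $|m_k|>\eta^{-1/2}$, so that all steps are small. Call the resulting time $\nu_0$.

Before $\nu_0$ we have $|m_{k+1}|\le a|m_k|+C(1+|\xi|+|\zeta|)$. Thus $|m_k|\mathbf 1_{k\le\nu_0}$ has moments of every order, uniformly in $k$ and η. Bounding a maximum by a sum of fourth powers gives

$$\mathbb E\max_{k\le\nu_0}P(m_k)\le C\eta^{-1/2}.\tag{16}$$

By Markov's inequality and a union bound, the additional Euclidean stop has vanishing probability.

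**Confinement.** Apply Lemma 3 to $F=f^2$. By (12),

$$\eta\langle\nabla F,h\rangle+\eta^2\mathcal AF\le-2c\eta f^2+C\eta^2f\le-c\eta f^2+C'\eta^3.$$

Young's inequality gives $F^\eta\ge f^2/2-\eta^2P$, and $F^\eta(x_0,m_0)=O(\eta^2)$. Sum (14) up to any stopping time $\nu\le\nu_0$ and use (16):

$$\mathbb Ef(x_\nu)^2+\eta\,\mathbb E\sum_{k<\nu}f(x_k)^2\le C\eta.\tag{17}$$

Take ν to be the first time $f$ exceeds a fixed positive level, capped at $\nu_0$. It follows that $\max_{k\le T/\eta^2}\operatorname{dist}(x_k,\Gamma)\to0$ in probability.

**Identification.** Now take $F=\varphi\circ\Phi$ with φ smooth. By (12), (17) and Hölder's inequality,

$$\eta\,\mathbb E\sum_{k<\nu_0}|\langle\nabla F,h\rangle(x_k)|\le C\eta\Big(\mathbb E\sum_{k<\nu_0}f(x_k)^2\Big)^{3/4}\eta^{-1/2}\le C\eta^{1/2}.$$

By (14) and (16), the stopped process

$$F(x_k)-F(x_0)-\eta^2\sum_{i<k}\mathcal AF(x_i)$$

differs from a martingale $N_k$ by an error whose supremum tends to zero in $L^1$. The increments of $N_k$ have $L^4$ norm $O(\eta)$. Burkholder's inequality gives $\mathbb E|N_l-N_k|^4\le C(\eta^2|l-k|)^2$.

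Choosing coordinate functions for φ proves tightness, with continuous limits lying in Γ. The same moment bound gives uniform integrability. Every limit therefore solves the martingale problem for (6).

**Uniqueness.** On Γ, $2D$ is the asymptotic covariance of the stationary sequence $v(M_n)$, so $D\succeq0$. Every solution is a weak solution of an SDE in $\mathbb R^d$ with drift $\mathcal A\Phi$ and covariance $2\,\partial\Phi\,D\,\partial\Phi^\top$. Extend these coefficients from Γ by composing with Φ and multiplying by a cutoff. A positive semidefinite matrix field with bounded second derivatives has a Lipschitz square root (Stroock & Varadhan, 1979, Theorem 5.2.3). The solution is therefore unique in law. □

### B.4 PROOF OF COROLLARY 1

(a) For linear $v$, every term of (5) vanishes, because $Z_n$ and $\zeta_1$ are centered and independent of $M$. Also $\mathbb E[M_nM^\top]=a^n\beta\chi_\tau^2\Sigma/(1+a)$. Summing in (4) gives $D=\chi_\tau^2\Sigma/2$.

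(b) At τ = 1, the symmetric vector $\zeta_1$ is independent of $Z_n$. Thus $\Xi_n$ is even in $E$, and the last term of (15) vanishes.

(c) At τ = 1/2, the function $\mathbb E\,v(\mu+AZ_n+E\zeta_1+E'\xi_1)$ is symmetric in $(E,E')$ and smooth at the origin. We may therefore replace $\zeta_1$ in (5) by $(\xi_1+\zeta_1)/2$. All coefficients are then those of MARS with noise $(\xi+\zeta)/2$. □

## C PROOFS FOR GAUSSIAN NOISE

### C.1 PROOF OF THEOREM 2

(a) Put $c^2:=\beta\chi_\tau^2/(1+a)$, so that $M=cG$. Then

$$\operatorname{Cov}(Z_n,Z_n+\gamma a^n\zeta_1)=\big[c^2(1-a^{2n})+\gamma\beta(1-\tau)a^{2n-1}\big]I=c^2w_nI.$$

Divide the argument of $v$ in (5) by $c$, which does not change $v$. Given $G$, the result is Gaussian with mean $a^nG$ and covariance

$$(1-a^{2n})\Sigma+\epsilon w_n\partial_{v(G)}\Sigma+O(\epsilon^2).\tag{18}$$

The expectation of $v^\ell$ is smooth in the invertible ℓ-th block of (18). The $O(\epsilon^2)$ term therefore does not contribute, and $b$ depends on $(\gamma,\tau)$ only through $w_n$.

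The formula for $D$ follows from (4), since $(M_n,M)/c$ has the law of $(G_{a^n},G)$ and this pair is exchangeable. Changing $c$ or rescaling $A$ leaves $b$ and $D$ unchanged. It multiplies $J$ by a positive constant, which does not affect Φ.

(b) Put $r=a^n$, $\lambda=\langle v(G),\nabla\log\sigma_\ell\rangle$ and $\psi(G,r)=\mathbb E[v^\ell(G_r)\mid G]$. To first order, the ℓ-th block of (18) is $(1-r^2+2\epsilon w_n\lambda)\Sigma^{\ell\ell}$. By scale invariance, the corresponding conditional expectation is

$$\psi\big(G,\;r/\sqrt{1+2\epsilon w_n\lambda}\big).$$

Its derivative at ε = 0 is $-w_nr\lambda\,\partial_r\psi(G,r)$. Averaging over $G$ gives (7).

(c) By scale invariance, $R$ does not depend on $x$. Expand $v(A\omega)$ in Hermite polynomials of a standard Gaussian ω. Mehler's formula gives $R(r)=\sum_{j\text{ odd}}r^jS_j$ with $S_j\succeq0$. Gaussian integration by parts gives $\mathbb E[v(A\omega)\omega^\top]=-cJA$, so $S_1=c^2J\Sigma J\succ0$. Hence $R(r)$ and $R'(r)$ are positive definite on $(0,1)$. The claim follows from (7), with

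$$Q_0=\sum_n(1-a^{2n})a^nR'(a^n),\qquad Q_1=(1+a)\sum_na^{3n-1}R'(a^n).\qquad\square$$

### C.2 PROOF OF THEOREM 3

Part (a) follows from (8) and Theorem 2(a).

**Coordinates.** For (b) we use $\Sigma=\sigma^2I$. Then $J=J_0/(c\sigma)$, where $J_0\succ0$ depends only on the norm. In the coordinates $(\theta,y)=J_0^{-1/2}x\in\mathbb R\times\mathbb R^{d-1}$, the map Φ is the limit map of ordinary gradient flow.

Express $D,Q_0,Q_1$ in these coordinates. They remain constant and positive definite. The θθ-entry $q(\kappa)$ of $Q_0+\kappa Q_1$ is therefore strictly increasing. Let $\bar\kappa$ be the midpoint of the two methods' distinct values of κ, and put $\varsigma:=q(\bar\kappa)/\operatorname{tr}D_{yy}>0$.

**The problem.** Let Γ be a smooth simple closed curve containing the segment $\{|\theta|\le2\pi,\ y=0\}$, and let $x_0=0$. For a large constant $K$, set

$$\sigma:=e^{K\sin\theta},\qquad\lambda:=\sigma^{-2\varsigma},\qquad f:=\tfrac12\lambda(\theta)\operatorname{dist}\big((\theta,y),\Gamma\big)^2\quad\text{near }\Gamma.$$

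Extend $f$ smoothly so that it is positive off Γ and constant outside a ball.

Every smooth Riemannian metric on $\mathbb R^d$ is induced by a smooth embedding into some $\mathbb R^N$ (Nash, 1956). Choose Ψ with $\partial\Psi^\top\partial\Psi=\sigma^2I$ in the original coordinates, and cut it off outside a ball containing Γ. Then $f_\xi:=f+\langle\xi,\Psi\rangle$ satisfies (A2)–(A3), and all derivatives of $f$ and Ψ are bounded.

**The limit.** For $F=\varphi\circ\Phi$ we have $\langle\nabla F,\nabla f\rangle=0$. Differentiate this identity once and twice in $y$ along the segment, where $f=\lambda|y|^2/2$. We obtain

$$F_y=0,\qquad F_{\theta y}=0,\qquad F_{yy}=-\frac{\lambda'}{2\lambda}\varphi'I=\varsigma K\cos\theta\,\varphi'I.$$

On the segment, (6) becomes

$$\mathcal L\varphi=D_{\theta\theta}\,\varphi''+K\big(q(\bar\kappa)-q(\kappa)\big)\cos\theta\;\varphi'.$$

The drift has opposite signs for the two methods. In the time variable $Kt$, the two diffusions are perturbations of $\dot\theta=\pm c'\cos\theta$ by noise of size $O(K^{-1/2})$, with $c'>0$ independent of $K$.

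These flows carry 0 to $\pm\pi/2$. The exit time from a fixed neighborhood of such a stable equilibrium exceeds $e^{c''K}$ with probability tending to one, for some $c''>0$ (Freidlin & Wentzell, 1998, Chapter 4). For large $K$, the diffusions therefore stay arbitrarily close to $(\pm\pi/2,0)$ throughout $1\le t\le2$, with probability arbitrarily close to one. Fix such a $K$ and apply Theorem 1. □

## D THE STATIONARY LAW

### D.1 PROOF OF THEOREM 4

The symmetric matrices $J$ and $S_j$ commute with every orthogonal map preserving the norm. By irreducibility they are scalar. Thus Φ is the limit map of gradient flow, $D=D_0I$ with $D_0>0$, and $b=-pD_0\nabla\log\sigma$.

The next computation is the one used for isotropic SGD by Li et al. (2022). Let $F=\varphi\circ\Phi$. Differentiating $\langle\nabla F,\nabla f\rangle=0$ on Γ gives $\nabla^2f\,\nabla F=0$. So $\nabla F$ is tangent, and the tangential trace of $\nabla^2F$ is $\Delta_\Gamma\varphi$.

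Now differentiate twice along a unit eigenvector $e$ of $\nabla^2f$ with eigenvalue λ > 0:

$$2\lambda\nabla^2F[e,e]+\nabla^3f[e,e,\nabla F]=0.$$

Summing over a normal eigenbasis shows that the normal trace is $-\frac12\langle\nabla_\Gamma\log\det_+\nabla^2f,\nabla_\Gamma\varphi\rangle$. Therefore

$$\mathcal L\varphi=D_0\big(\Delta_\Gamma\varphi-\langle\nabla_\Gamma U,\nabla_\Gamma\varphi\rangle\big),\qquad U=\tfrac12\log\det\nolimits_+\nabla^2f+p\log\sigma.$$

On a compact connected manifold, the unique invariant density of this operator is proportional to $e^{-U}$. For the Euclidean update, $b=0$ and $D_0=\chi_\tau^2\sigma^2/2$. This position-dependent time change contributes the factor $\sigma^{-2}$.

Strict monotonicity follows from $Q_1\succ0$. For (10), multiply the numerator and denominator of $p$ by β and expand ϱ. The quantity $\beta\sum_{n\ge1}a^{nj}$ is at most $1/j$ and tends to $1/j$. Since $\sum_js_j<\infty$, dominated convergence applies. □

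### D.2 THE ENTRIES OF TABLE 1

**Sign.** Here $\varrho(r)=\frac2\pi\arcsin r$, so $\sum s_j=1$ and

$$\sum\frac{s_j}j=\int_0^1\frac{\varrho(r)}r\,dr=\ln2,\qquad\sum\frac{s_j}{j+2}=\int_0^1r\varrho(r)\,dr=\frac14.$$

Substitution into (10) gives the entry.

For the other two LMOs it suffices to find the limit of $\varrho(r)/\varrho(1)$. This is a probability generating function, and the weights in (10) are bounded.

**Normalized.** The ratio is the expected cosine of the angle between $G_r$ and $G$. It tends to $r$ by the law of large numbers.

**Spectral.** For a standard Gaussian matrix $G$, let $\widehat G=n^{-1/2}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. The off-diagonal block of $\operatorname{sign}\widehat G$ is the polar factor of $G$. The ratio therefore equals

$$\frac1{2n}\mathbb E\operatorname{tr}\big[\operatorname{sign}(\widehat G_r)\operatorname{sign}(\widehat G)\big].$$

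By Wick's formula, the mixed moments of $(\widehat G_r,\widehat G)$ converge to those of a semicircular pair with correlation $r$, as in Voiculescu (1991). For such a pair, the orthonormal Chebyshev polynomials of degrees $j$ and $k$ have inner product $r^j\delta_{jk}$ (Biane, 1997).

Approximate the sign function by polynomials in $L^2$ of the semicircle law. By Cauchy–Schwarz, the ratio converges to $\sum_{j\text{ odd}}\alpha_j^2r^j$, where

$$\alpha_j=\frac4\pi\int_0^{\pi/2}\sin((j+1)\theta)\sin\theta\,d\theta=\pm\frac2\pi\Big(\frac1j+\frac1{j+2}\Big).$$

Evaluating (10) with $s_j=\alpha_j^2$ gives the stated decimals. □

## E SCOPE AND LIMITATIONS

- *Noise.* Symmetry is essential to the analysis. Without it, the averaged LMO direction need not vanish on Γ, and a faster drift can dominate. Theorems 2–4 also require Gaussian noise.
- *Scaling.* We let η → 0 with β fixed and give no convergence rate. Joint limits are not covered, and the Euclidean statement is not claimed for them.
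- *Algorithms.* The results concern exact transport and an exact LMO. Cached gradients are not analyzed.
- *Size of the effect.* The coupling drift is proportional to γ. The selected language-model configurations of Anonymous (2026) use small γ and τ = 1/2, so our results do not explain the loss differences reported there.

## F CONCLUSION

Under an LMO, the sample-splitting weight is also a regularization parameter. The refresh–transport covariance nearly cancels in accumulated variance, yet it produces a drift that can determine which minimizer is reached. For Gaussian noise and γ > 0, the balanced split is the only decoupling that always leaves this selection unchanged.
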